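\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dn}{\partial_{\mathbf n}}

\title{Artificial controls for the spectral collocation\\ of the wave equation with variable density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boumimez and Castro made the Legendre--Gauss--Lobatto collocation of a homogeneous string uniformly controllable from the boundary by adding two artificial controls. We ask what happens for a smooth positive density $\rho$. If $(1-x^2)\rho(x)$ takes no value more than $m$ times, counted with multiplicity, we prove that $m$ artificial controls give uniform controllability in every time larger than the minimal time of the continuous equation, and that the discrete controls converge. The case $m=2$ is the original scheme. Some restriction on $\rho$ is needed: for certain quadratic densities the original scheme is not uniformly controllable in any time, and no fixed number of controls of this type serves all polynomial densities. In a cube of dimension $d\ge2$, for an open dense set of smooth densities, a number of artificial controls independent of the degree, each defined on a face, makes the scheme uniformly controllable and convergent from any boundary region that controls the continuous equation, in any strictly larger time.
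\end{abstract}

\section{Introduction}

Let $\Omega=(-1,1)^d$ and let $\rho$ be a \emph{density}, by which we always mean a positive function in $C^\infty(\overline\Omega)$. We study the following wave equation, with a control $f$ on an open subset $\Gamma$ of $\partial\Omega$:
\begin{equation}\label{wave}
\begin{cases}
\rho(x)u_{tt}-\Delta u=0&\text{in }(0,T)\times\Omega,\\
u=f\,\mathbf 1_\Gamma&\text{on }(0,T)\times\partial\Omega,\\
u(0)=u^0\in L^2(\Omega),\quad u_t(0)=u^1\in H^{-1}(\Omega).
\end{cases}
\end{equation}
A null control is a function $f\in L^2((0,T)\times\Gamma)$ for which $u(T)=u_t(T)=0$. By the Hilbert Uniqueness Method \cite{Lions}, all data have null controls if and only if the finite energy solutions of
\begin{equation}\label{adj}
\rho\phi_{tt}-\Delta\phi=0,\qquad \phi|_{\partial\Omega}=0,
\end{equation}
satisfy the observability inequality
\begin{equation}\label{obs}
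|\nabla\phi(0)|_{L^2}^2+|\phi_t(0)|_{L^2}^2\le C\int_0^T\!\!\int_\Gamma|\dn\phi|^2 .
\end{equation}
For $d=1$ and $\Gamma=\{1\}$, this holds if $T>T_\rho:=2\int_{-1}^1\sqrt\rho\,dx$ and fails if $T<T_\rho$ (see \cite{BLR}).

Standard semi-discretizations do not satisfy \eqref{obs} uniformly \cite{IZ,Zuazua}. In one dimension, uniformity can be recovered with mixed finite elements \cite{CM}, also in the presence of a potential \cite{CM2}, or with adapted meshes \cite{EMZ}. For constant density, Ayd\i n \cite{Aydin} has recently classified the uniformly observable schemes in a class built from one repeated cell. Variable coefficients can be handled by space-time formulations \cite{CFM}, which do not control a semi-discrete system. For the Legendre--Galerkin method, the lack of uniformity is proved in \cite{BU} and some remedies are tested numerically in \cite{GU}.

Boumimez and Castro \cite{BC} found a remedy for collocation at the Legendre--Gauss--Lobatto (LGL) nodes with polynomials of degree $N$. For $\rho=1$ and $d=1$ they add two artificial controls, which tend to zero, and they obtain uniform controllability for $T>4(2+N^{-1})$. They also treat the square and, in \cite{BC2}, homogeneous elasticity, and they suggest that the method extends to other controllable equations. Their key observation is that the residual of a collocation solution is a polynomial of degree $N$ that vanishes at the interior nodes. It is thus determined by its boundary values, and the artificial controls are dual to these values.

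For variable $\rho$ the residual also contains an aliasing error, a known source of trouble for pseudospectral methods \cite{GHT}. This error has in general no fixed finite rank. Do the two artificial controls still suffice? If not, does a number independent of $N$ suffice? We have not found these questions in the literature. Our answers in one dimension are in terms of the function
\[
V(x)=(1-x^2)\rho(x).
\]
If $V$ takes no value more than $m$ times, with multiplicity, then $m$ artificial controls suffice for all $T>T_\rho$ and the controls converge (Theorems \ref{T1} and \ref{T2}). In particular the scheme of \cite{BC} works unchanged when $(\log\rho)''<2$, and for $\rho=1$ its time is reduced to the optimal $T>4$. On the other hand, that scheme fails in every time for some quadratic densities, and $m$ of our controls fail for some polynomial densities of degree $2m$ (Theorem \ref{T3}). For $d\ge2$ and an open dense set of densities, inequality \eqref{obs} implies its uniform discrete version in any larger time, whatever $\Gamma$ is, with a number of artificial face controls independent of $N$ (Theorem \ref{T4}).

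Here is the heuristic reason why $V$ appears. Near $x$ the nodes are about $\pi\sqrt{1-x^2}/N$ apart, so the grid carries a wave of frequency $\mu$ only in the \emph{wells} where $V\le N^2/\mu^2$. The same kind of trapping is known for finite differences on nonuniform meshes \cite{MZ,BMZ}. Collocation, however, is nonlocal. Each reflection at the end of a well is visible in the leading coefficients of the polynomial, and $m$ such coefficients can separate $m$ reflection points. With too many wells, the contributions can cancel.

Section 2 contains the one-dimensional results and Section 3 the extension to the cube. Section 4 gives examples. A division lemma and the construction of the trapped solutions are left to the Appendix.

\section{The 1-d wave equation}

Throughout this section $\Omega=(-1,1)$ and $\Gamma=\{1\}$. Constants $C,c>0$ do not depend on $N$.

\subsection{The collocation scheme and the main results}

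Let $\PP_k$ be the space of polynomials of degree at most $k$, let $L_k$ be the Legendre polynomials, and put
\[
Q_k(x)=\int_{-1}^xL_k=-\frac{(1-x^2)L_k'}{k(k+1)}=\frac{L_{k+1}-L_{k-1}}{2k+1},\qquad \Lambda=N(N+1),\qquad\omega=\frac2\Lambda .
\]
The LGL nodes $-1=x_0<\dots<x_N=1$ are the zeros of $Q_N$. Their weights and Lagrange polynomials are
\[
\omega_j=\frac{\omega}{L_N(x_j)^2},\qquad \Psi_j(x)=\frac{Q_N(x)}{L_N(x_j)(x-x_j)} .
\]
The quadrature is exact on $\PP_{2N-1}$. We write $(\cdot,\cdot)_N$ and $\|\cdot\|_N$ for the associated scalar product and norm, and recall from \cite{CHQZ} that
\begin{equation}\label{norms}
|p|_{L^2}^2\le\|p\|_N^2\le3|p|_{L^2}^2,\qquad |p_x|_{L^2}\le CN^2|p|_{L^2},\qquad p\in\PP_N .
\end{equation}

Let $X_N=\{w\in\PP_N:w(\pm1)=0\}$, let $I_Ng\in X_N$ interpolate $g$ at the interior nodes, and for $w\in X_N$ set
\[
Aw=-I_Nw_{xx},\qquad \partial_Nw(\pm1)=\pm w_x(\pm1)-\omega w_{xx}(\pm1).
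\]
Exactness of the quadrature gives the Green formula
\begin{equation}\label{green}
(Aw,q)_N=\int_{-1}^1w_xq_x\,dx-\sum_\pm q(\pm1)\,\partial_Nw(\pm1),\qquad w\in X_N,\ q\in\PP_N .
\end{equation}
Hence $A$ is positive and self-adjoint on $X_N$, with $\|A\|\le CN^4$. The choice $q=(1\pm x)/2$ shows that $|\partial_Nw(\pm1)|\le C\|Aw\|_N$.

Our main tool is the following alternating sum of the interior nodal values of $w$, which we call the \emph{moment} of $w$ against $\chi$:
\begin{equation}\label{moment}
M(w;\chi)=\sqrt\omega\sum_{j=1}^{N-1}\frac{w(x_j)\chi(x_j)}{L_N(x_j)},\qquad |M(w;\chi)|\le\sqrt N\,\|w\|_N\|\chi\|_\infty .
\end{equation}
Since $(P,L_N)_N=0$ for $P\in\PP_{N-1}$, we have
\begin{equation}\label{low}
M(P;1)=-\sqrt\omega\,\big(P(1)+(-1)^NP(-1)\big),\qquad P\in\PP_{N-1}.
\end{equation}
Fix $m\ge2$ and consider the basis of $\PP_{m-1}$ given by $p_1=(1+x)/2$, $p_2=(1-x)/2$ and $p_l=(1-x^2)x^{l-3}$ for $3\le l\le m$. Define linear forms $B_l$ and profiles $G_l^N\in X_N$ by
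\[
B_lw=M(Aw;p_l),\qquad (G_l^N,w)_N=-B_lw,\qquad w\in X_N .
\]
By \eqref{low}, $B_1w=\sqrt\omega\,w_{xx}(1)$ and $B_2w=(-1)^N\sqrt\omega\,w_{xx}(-1)$. Also by \eqref{low}, $B_3,\dots,B_m$ vanish when $\deg w\le N-m+2$, so they only involve the $m-2$ leading coefficients of $w$.

The scheme with $m$ artificial controls, for $u^N(t)\in\PP_N$ and $1\le j\le N-1$, is
\begin{equation}\label{scheme}
\begin{cases}
(\rho u^N_{tt}-u^N_{xx})(t,x_j)=\sum_{l=1}^mg_l^N(t)G_l^N(x_j),\\
u^N(t,-1)=0,\quad u^N(t,1)=f^N(t),\\
u^N(0,x_j)=u^{0,N}(x_j),\quad u_t^N(0,x_j)=u^{1,N}(x_j).
\end{cases}
\end{equation}
Up to sign, $G_1^N$ and $G_2^N$ have the same interior values as the two profiles of \cite{BC}. So \eqref{scheme} with $m=2$ is their scheme. The adjoint system, for $\phi(t)\in X_N$, and its conserved energy are
\begin{equation}\label{dadj}
I_N(\rho\phi_{tt})+A\phi=0,\qquad E^N=\tfrac12(\rho\phi_t,\phi_t)_N+\tfrac12(A\phi,\phi)_N .
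\end{equation}
Multiplying \eqref{scheme} by $\omega_j\phi(t,x_j)$ and integrating by parts, as in \cite[Lemma 1]{BC}, we see that $(f^N,g^N)$ drives the interior nodal values to rest if and only if
\begin{equation}\label{dual}
\int_0^T\Big(f^N\partial_N\phi(t,1)+\sum_{l=1}^mg_l^NB_l\phi\Big)dt=(\rho u^{1,N},\phi(0))_N-(\rho u^{0,N},\phi_t(0))_N
\end{equation}
for all solutions of \eqref{dadj}. Let $c_N(\rho,T,m)\ge0$ be the largest constant such that all these solutions, real or complex, satisfy
\[
c_N(\rho,T,m)\,E^N\le\int_0^T\Big(|\partial_N\phi(t,1)|^2+\sum_{l=1}^m|B_l\phi|^2\Big)dt .
\]
By \eqref{dual}, the cost of control is comparable to $c_N^{-1/2}$. The scheme is \emph{uniformly controllable} in time $T$ if $\liminf_Nc_N(\rho,T,m)>0$.

We call \emph{valence} of $\rho$ the number
\[
v(\rho)=\sup_{\lambda\ge0}\,\#\{x\in[-1,1]:V(x)=\lambda\},
\]
where roots are counted with multiplicity. It is at least $2$. By Rolle's theorem it is finite unless $V$ has a critical point of infinite order, and in particular it is finite when $\rho$ is analytic on $[-1,1]$.

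\begin{theorem}\label{T1}
If $v(\rho)\le m$ and $T>T_\rho$, then \eqref{scheme} is uniformly controllable in time $T$.
\end{theorem}

\begin{theorem}\label{T2}
Let $v(\rho)\le m$, $T>T_\rho$ and $(u^0,u^1)\in L^2\times H^{-1}$. Define $u^{0,N},u^{1,N}\in X_N$ by
\begin{equation}\label{data}
(\rho u^{k,N},w)_N=\langle\rho u^k,w\rangle_{H^{-1},H_0^1}\qquad\text{for all }w\in X_N,\quad k=0,1.
\end{equation}
For large $N$, let $(f^N,g^N)$ be the null control of \eqref{scheme} of minimal norm in $L^2(0,T)^{1+m}$. Then $f^N\to f$ and $g_l^N\to0$ in $L^2(0,T)$, where $f$ is the null control of \eqref{wave} of minimal norm.
\end{theorem}

\begin{theorem}\label{T3}
In each of the following two cases, the set $\mathcal O$ has a dense $G_\delta$ subset of densities such that
\[
\liminf_{N\to\infty}c_N(\rho,T,m)=0\qquad\text{for every }T>0 .
\]
\begin{enumerate}
\item[(i)] $m\ge2$ is arbitrary, and $\mathcal O\subset\PP_{2m}$ is the nonempty open set of densities for which $V$ takes some value at $2m+2$ distinct points of $(-1,1)$.
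\item[(ii)] $m=2$, and $\mathcal O\subset\PP_2$ is a suitable nonempty open set of densities of valence $4$, close to $(x+\frac23)^2$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{R1}
The time in Theorem \ref{T1} is optimal: if $T<T_\rho$, then $c_N(\rho,T,m)\to0$ for every $m$ (see Step 1 of Section \ref{sconv}). The case $\rho=1$ settles the question of the time raised in \cite[Remark 1]{BC}.
\end{remark}

\begin{remark}
We do not claim that $v(\rho)\le m$ is necessary for an individual density. Theorem \ref{T3} concerns the profiles $G_l^N$ above, and the failure it gives is along a subsequence of degrees.
\end{remark}

\subsection{Uniform observability: proof of Theorem \ref{T1}}\label{sobs}

We will see that the aliasing error is a moment of $\phi_{tt}$ against a smooth function. Our aim is therefore to bound all such moments by the $m$ observed ones. The first lemma says that, inside a moment, $A$ acts to leading order as multiplication by $\Lambda/(1-x^2)$. Square brackets denote divided differences.

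\begin{lemma}\label{Lmom}
For $\psi\in C^{s+2}([-1,1])$ there is a function $R_N\psi$, with $\|R_N\psi\|_{C^s}\le C_sN\|\psi\|_{C^{s+2}}$, such that
\[
M\big(Aw;(1-x^2)\psi\big)=M(w;\Lambda\psi+R_N\psi),\qquad w\in X_N .
\]
\end{lemma}

\begin{proof}
At an interior node, Legendre's equation gives $Q_N''=0$ and $Q_N'''=-\Lambda Q_N'/(1-x^2)$. Use the orthonormal coordinates $\sqrt\omega\,w(x_j)/L_N(x_j)$ on $X_N$. Differentiating $\Psi_j$, we find the matrices of $A$ and of $Dw=I_Nw_x$:
\begin{equation}\label{matrix}
A_{ij}=\frac2{(x_i-x_j)^2},\quad D_{ij}=\frac1{x_i-x_j}\quad(i\ne j),\qquad A_{ii}=\frac{\Lambda}{3(1-x_i^2)},\quad D_{ii}=0 .
\end{equation}
Computing $\Psi_i'(x_i)$ and $\Psi_i''(x_i)$ from the product form of $\Psi_i$ instead, we get the classical sum rules (see \cite{ABCOP} for identities of this kind)
\[
\sum_{j\ne i}\frac1{x_i-x_j}=0,\qquad\sum_{j\ne i}\frac1{(x_i-x_j)^2}=A_{ii},
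\]
where $0<i<N$ and the sums include $j=0,N$. Let $\theta=(1-x^2)\psi$, which vanishes at $x_0$ and $x_N$. Substituting
\[
\theta(x_j)=\theta(x_i)+\theta'(x_i)(x_j-x_i)+\theta[x_i,x_i,x_j](x_j-x_i)^2,
\]
we obtain
\[
\sum_{j=1}^{N-1}A_{ij}\theta(x_j)=3A_{ii}\theta(x_i)+2\sum_{j\ne i}\theta[x_i,x_i,x_j]=(\Lambda\psi+R_N\psi)(x_i),
\]
with $R_N\psi(x)=2\sum_{j=0}^N\theta[x,x,x_j]-\theta''(x)$. The identity follows from the symmetry of $A$. The bound follows from $\theta[x,x,y]=\int_0^1(1-t)\theta''(x+t(y-x))\,dt$.
\end{proof}

The next lemma is a form of the Malgrange--Mather division theorem \cite[Section 7.5]{Hormander}. We prove it in the Appendix.

\begin{lemma}\label{Ldiv}
Let $\mathcal F$ be a compact subset of $C^\infty([-1,1])$ whose elements have at most $m$ zeros in $[-1,1]$, with multiplicity. For each integer $s\ge0$ there is $C$ such that, for all $F\in\mathcal F$ and $\chi\in C^{s+m}$, there are complex valued $p\in\PP_{m-1}$ and $\psi\in C^s$ with
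\[
\chi=p+F\psi,\qquad\|p\|_\infty+\|\psi\|_{C^s}\le C\|\chi\|_{C^{s+m}} .
\]
\end{lemma}

For an integer $s\ge1$ put
\[
|w|_{-s}=\sup\{|M(w;\chi)|:\|\chi\|_{H^s(-1,1)}\le1\}.
\]
This depends only on the interior nodal values of $w$, and it is a Hilbert norm on $X_N$. Multiplication by a smooth function is bounded for this norm, uniformly in $N$.

\begin{lemma}\label{Lstat}
Let $v(\rho)\le m$, $s\ge1$ and $s'=s+m+3$. There is $C$ such that, for all $\tau\in\mathbb R$ and $z\in X_N$,
\begin{equation}\label{stat}
|z|_{-s'}\le C\sum_{l=1}^m|M(\rho z;p_l)|+\frac{C}{\Lambda+\tau^2}\,|Az-\tau^2\rho z|_{-s}+\frac CN\,|z|_{-s} .
\end{equation}
\end{lemma}

\begin{proof}
The function $F=(\Lambda-\tau^2V)/(\Lambda+\tau^2)$ belongs to the compact family $\{1-t-tV:0\le t\le1\}$, whose elements have at most $m$ zeros. Let $\|\chi\|_{H^{s'}}\le1$. Lemma \ref{Ldiv}, applied to $\chi/\rho$, gives $\chi=\rho p+F\psi$ with $\|p\|_\infty+\|\psi\|_{C^{s+2}}\le C$. By Lemma \ref{Lmom},
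\[
M(z;\chi)=M(\rho z;p)+\frac{M\big(Az-\tau^2\rho z;(1-x^2)\psi\big)-M(z;R_N\psi)}{\Lambda+\tau^2},
\]
and \eqref{stat} follows.
\end{proof}

We now prove Theorem \ref{T1}. Let $\phi$ solve \eqref{dadj} and set
\[
w=\phi_{tt},\qquad\mathcal B=\int_0^T\sum_{l=1}^m|B_l\phi|^2dt .
\]
Fix an interval $J_0\Subset(0,T)$ of length greater than $T_\rho$.

\medskip\noindent\textbf{Step 1: Estimate of the moments.}
The function $w$ also solves \eqref{dadj}, and $M(\rho w;p_l)=-B_l\phi$. Take intervals $J'\Subset J\subset(0,T)$ and $\zeta\in C_c^\infty(J)$ equal to $1$ on $J'$. Let $z(\tau)$ be the Fourier transform in time of $\zeta w$. At the interior nodes,
\[
Az-\tau^2\rho z=\rho\,\big(2\ii\tau\,\widehat{\zeta'w}-\widehat{\zeta''w}\big).
\]
Since $(1+|\tau|)/(\Lambda+\tau^2)\le2/N$, Lemma \ref{Lstat} and Plancherel's theorem yield
\[
\int_{J'}|w|_{-s'}^2\,dt\le C\mathcal B+CN^{-2}\int_J|w|_{-s}^2\,dt .
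\]
By \eqref{moment} and $\|A\|\le CN^4$, we have $|w|_{-1}^2\le CN\|A\phi\|_N^2\le CN^5E^N$. Three iterations on nested intervals therefore give, for some fixed $s$,
\begin{equation}\label{allmom}
\int_{J_0}|w|_{-s}^2\,dt\le C\mathcal B+CN^{-1}E^N .
\end{equation}

\medskip\noindent\textbf{Step 2: The error equation.}
Following \cite{BC}, we regard $\phi$ as a solution of the continuous equation with a source. Since $I_N\phi_{xx}=I_N(\rho w)$, this source is
\begin{equation}\label{error}
\mathcal E:=\rho\phi_{tt}-\phi_{xx}=\big(\rho w-I_N(\rho w)\big)-\phi_{xx}(t,-1)\Psi_0-\phi_{xx}(t,1)\Psi_N .
\end{equation}
The aliasing error has the exact expression
\begin{equation}\label{alias}
\rho w-I_N(\rho w)=\sum_{j=1}^{N-1}\big(\rho(x)-\rho(x_j)\big)w(x_j)\Psi_j(x)=\frac{Q_N(x)}{\sqrt\omega}\,M\big(w;\rho[x,\cdot]\big).
\end{equation}
The functions $\rho[x,\cdot]$ are bounded in $H^s$, and the $L^2$ norms of $Q_N$, $\Psi_0$ and $\Psi_N$ are at most $\sqrt\omega$. Hence $|\mathcal E|_{L^2}\le C|w|_{-s}+|B_1\phi|+|B_2\phi|$.

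Subtract from $\phi$ the solution with source $\mathcal E$ and zero data at the left end of $J_0$. The normal derivative of that solution is bounded in $L^2(J_0)$ by $C\|\mathcal E\|_{L^2(J_0\times\Omega)}$, by the direct inequality \cite{Lions}. Applying \eqref{obs} on $J_0$ to the difference, and using \eqref{norms}, we get
\[
E^N\le C\int_{J_0}\big(|\phi_x(t,1)|^2+|\mathcal E|_{L^2}^2\big)dt .
\]
Finally $\phi_x(t,1)=\partial_N\phi(t,1)+\sqrt\omega B_1\phi$, so \eqref{allmom} gives
\[
E^N\le C\int_0^T|\partial_N\phi(t,1)|^2dt+C\mathcal B+CN^{-1}E^N .
\]
For large $N$ the last term is absorbed, and Theorem \ref{T1} is proved. \qed

\subsection{Passage to the limit: proof of Theorem \ref{T2}}\label{sconv}

We use the compactness argument of \cite{CM,BC}. The analysis of the discrete eigenfunctions in \cite{BC} is replaced by the following lemma, which we also need for Theorem \ref{T3}.

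\begin{lemma}\label{Lquasi}
Let $q\in X_N$, $\mu\in\mathbb R$ and $\varepsilon=\|Aq-\mu^2\rho q\|_N$. Let $\phi$ be the solution of \eqref{dadj} with initial data $(q,\ii\mu q)$, and put $e=\phi-e^{\ii\mu t}q$. Then, on $[0,T]$,
\[
|\partial_Ne(t,1)|+\sum_{l=1}^m|B_le(t)|\le C\sqrt N\,(1+|\mu|)\,\varepsilon,
\]
where $C$ depends only on $T$, $m$, $\min\rho$ and $\max\rho$.
\end{lemma}

\begin{proof}
The function $e$ has zero initial data, and $\rho e_{tt}+Ae=-e^{\ii\mu t}(Aq-\mu^2\rho q)$ at the nodes. In particular $\|e_{tt}(0)\|_N\le C\varepsilon$. The energy estimate for $e_t$ gives $\|e_{tt}\|_N\le C(1+|\mu|)\varepsilon$, and the equation gives the same bound for $\|Ae\|_N$. We conclude with \eqref{green} and \eqref{moment}.
\end{proof}

Write $\mathcal L(\phi)=\langle\rho u^1,\phi(0)\rangle_{H^{-1},H_0^1}-\int\rho u^0\phi_t(0)\,dx$. By \eqref{data}, this is the right-hand side of \eqref{dual}. Recall from \cite{Lions} that $f$ is a null control of \eqref{wave} if and only if
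\begin{equation}\label{cdual}
\int_0^Tf\,\phi_x(t,1)\,dt=\mathcal L(\phi)
\end{equation}
for all finite energy solutions of \eqref{adj}. A null control of the form $\hat\phi_x(\cdot,1)$, with $\hat\phi$ such a solution, is the one of minimal norm.

\medskip\noindent\textbf{Step 1: Approximation of the continuous modes.}
Let $\phi=e^{\ii\mu t}\varphi(x)$ solve \eqref{adj}. As $\varphi$ is smooth, there are
\begin{equation}\label{jackson}
q_N\in X_{\lfloor N/2\rfloor}\quad\text{with}\quad\|\varphi-q_N\|_{C^2}=o(N^{-1/2}).
\end{equation}
Then $\|Aq_N-\mu^2\rho q_N\|_N=o(N^{-1/2})$ and $\partial_Nq_N(1)\to\varphi_x(1)$, while $B_lq_N\to0$ by \eqref{low}. Lemma \ref{Lquasi} provides solutions $\phi^N$ of \eqref{dadj} whose initial data converge in $H_0^1\times L^2$ to those of $\phi$, and such that
\begin{equation}\label{recovery}
\partial_N\phi^N(\cdot,1)\to\phi_x(\cdot,1),\qquad B_l\phi^N\to0\qquad\text{in }L^2(0,T).
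\end{equation}
The same is true for finite sums of modes, which are dense in the energy space. We have made no assumption on $T$ or $v(\rho)$ here. So $\limsup_Nc_N>0$ implies \eqref{obs}, which proves Remark \ref{R1}.

\medskip\noindent\textbf{Step 2: Weak limits.}
The control of minimal norm is $f^N=\partial_N\hat\phi^N(\cdot,1)$, $g_l^N=B_l\hat\phi^N$, for some solution $\hat\phi^N$ of \eqref{dadj}. By \eqref{dual},
\begin{equation}\label{normid}
|f^N|_{L^2}^2+\sum_l|g_l^N|_{L^2}^2=\mathcal L(\hat\phi^N).
\end{equation}
Together with Theorem \ref{T1}, this bounds the controls and the energy of $\hat\phi^N$. Along a subsequence, $f^N\rightharpoonup f$ in $L^2(0,T)$, $\hat\phi^N\rightharpoonup\hat\phi$ in $H^1((0,T)\times\Omega)$, and the initial data of $\hat\phi^N$ converge weakly in $H_0^1\times L^2$. Testing \eqref{dual} with the solutions in \eqref{recovery}, we see that $f$ satisfies \eqref{cdual}.

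For a fixed polynomial $q$ and large $N$, \eqref{green} gives
\begin{equation}\label{weak}
\frac{d^2}{dt^2}(\rho\hat\phi^N,q)_N+\int_{-1}^1\hat\phi_x^Nq_x\,dx=\sum_\pm q(\pm1)\,\partial_N\hat\phi^N(t,\pm1).
\end{equation}
Approximating $\rho q$ uniformly by polynomials shows that $(\rho w,q)_N-\int\rho wq\,dx=o(1)|w|_{L^2}$, uniformly for $w\in X_N$. We can thus pass to the limit in \eqref{weak}. The polynomials with $q(\pm1)=0$ show that $\hat\phi$ is the solution of \eqref{adj} with the limiting initial data. The choice $q=p_1$ then gives $f=\hat\phi_x(\cdot,1)$. So $f$ is the null control of minimal norm.

\medskip\noindent\textbf{Step 3: Strong convergence.}
By \eqref{cdual}, the right-hand side of \eqref{normid} tends to $\mathcal L(\hat\phi)=|f|_{L^2}^2$. Since $f^N\rightharpoonup f$, this forces $f^N\to f$ and $g_l^N\to0$. The limit does not depend on the subsequence, so the whole sequence converges. \qed

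\subsection{Lack of uniformity: proof of Theorem \ref{T3}}

For $n\ge1$, let $\mathcal U_n$ be the set of densities $r\in\PP_{2n}$ such that $U=(1-x^2)r$ takes the value $1$ at $2n+2$ points $\xi_1<\dots<\xi_{2n+2}$ of $(-1,1)$. These roots are simple, so $\mathcal U_n$ is open. The set $\{U\le1\}$ consists of the $n+2$ wells
\[
W_0=[-1,\xi_1],\qquad W_i=[\xi_{2i},\xi_{2i+1}]\quad(1\le i\le n),\qquad W_{n+1}=[\xi_{2n+2},1].
\]
Given signs $\sigma_j=\pm1$, define the $m\times(n+2)$ matrix $\mathcal C(r)$ by
\[
\mathcal C_{li}=\sum_{j:\ \xi_j\in W_i}\sigma_j\beta_j\xi_j^{\,l-1},\qquad\beta_j=(1-\xi_j^2)^{-3/4}|U'(\xi_j)|^{-1/2}.
\]
The next result is proved in the Appendix, by placing a standing wave of amplitude $a_i$ in each well. The condition $\mathcal C(r)a=0$ expresses that the artificial observations cancel.

\begin{proposition}\label{P}
Let $r\in\mathcal U_n$. Assume that, for some choice of signs, $\mathcal C(r)$ has rank $m$ and $\mathcal C(r)a=0$ for a real vector $a=(a_0,\dots,a_{n+1})$ with no zero entry. Then there are $r_N\in\mathcal U_n$ with $r_N\to r$ such that, for every $T>0$,
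\[
\limsup_{N\to\infty}c_N(r_N,T,m)\le C(r)\,T\,(a_{n+1}/a_0)^2 .
\]
The constant $C(r)$ is locally bounded on $\mathcal U_n$.
\end{proposition}

\noindent\textbf{Step 1: A Baire argument.}
Let $\mathcal O\subset\PP_{2n}$ be an open set of densities with the following property.
\begin{enumerate}
\item[(P)] For each $\rho\in\mathcal O$ there is a compact subset of $\mathcal U_n$ in which one can find multiples $r=\rho/\lambda$ that satisfy the hypotheses of Proposition \ref{P} with $|a_{n+1}/a_0|$ arbitrarily small.
\end{enumerate}
Consider the sets
\[
\mathcal O_k=\{\rho\in\mathcal O:\ c_N(\rho,k,m)<1/k\text{ for some }N\ge k\}.
\]
They are open, because $c_N$ depends continuously on $\rho$. Rescaling time gives $c_N(\lambda r,T,m)=\sqrt\lambda\,c_N(r,T/\sqrt\lambda,m)$. So, if $|a_{n+1}/a_0|$ is small enough, the densities $\lambda r_N$ belong to $\mathcal O_k$ for large $N$, and they tend to $\rho$. Each $\mathcal O_k$ is therefore dense in $\mathcal O$. Since $c_N$ is nondecreasing in $T$, the intersection $\bigcap_k\mathcal O_k$ is the required $G_\delta$ set. It remains to check (P).

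\medskip\noindent\textbf{Step 2: Case (i).}
Here $n=m$ and $\mathcal O$ is the set of positive multiples of elements of $\mathcal U_m$. It contains $L_m^2+\varepsilon$ for small $\varepsilon>0$. Fix $r\in\mathcal U_m$ and take all $\sigma_j=1$.

Any $m$ columns of $\mathcal C(r)$ are independent. Indeed, if $P\in\PP_{m-1}$ satisfies $\sum_{\xi_j\in W_i}\beta_jP(\xi_j)=0$ for $m$ wells, then $P$ has a zero in each of them, so $P=0$. Hence the kernel of $\mathcal C(r)$ contains a vector whose only zero entry is $a_{m+1}$. It also contains a vector with $a_{m+1}\ne0$. Adding a small multiple of the second vector to the first gives (P).

\medskip\noindent\textbf{Step 3: Case (ii).}
Take $n=1$, $m=2$ and $\sigma=(1,-1,1,1)$. Then $\mathcal C(r)$ is row equivalent to
\[
\begin{pmatrix}\beta_1&\beta_3-\beta_2&\beta_4\\0&\mathcal D&\beta_4(\xi_4-\xi_1)\end{pmatrix},\qquad\mathcal D=\beta_3(\xi_3-\xi_1)-\beta_2(\xi_2-\xi_1).
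\]
It has rank $2$, and its kernel is spanned by
\[
a_1=1,\qquad a_2=-\frac{\mathcal D}{\beta_4(\xi_4-\xi_1)},\qquad a_0=\frac{\beta_2-\beta_3-\beta_4a_2}{\beta_1}.
\]
If $\mathcal D=0$, then $\beta_2>\beta_3$ and so $a_0\ne0$. Thus (P) holds as soon as $\lambda\mapsto\mathcal D(\rho/\lambda)$ has an isolated zero for each $\rho\in\mathcal O$. Factoring $U-1$ to compute $U'(\xi_2)$ and $U'(\xi_3)$, we see that $\mathcal D=0$ if and only if $\Theta=0$, where
\[
\Theta=\ell[\xi_2,\xi_3],\qquad\ell(x)=\log\frac{x-\xi_1}{(\xi_4-x)(1-x^2)^{3/2}} .
\]

Let $\rho=(x-\kappa)^2+b$. For $(\kappa,b,\lambda)$ near $(-\frac23,0,0)$ we can write
\[
V(x)-\lambda=-(x-\xi_1)(x-\xi_4)\big((x-\bar\xi)^2-\eta\big).
\]
Here $\xi_1,\xi_4,\bar\xi,\eta$ are analytic in the parameters, and equal $-1,1,\kappa,0$ when $b=\lambda=0$. Therefore
\[
\Theta=\ell'(\bar\xi)+\tfrac\eta6\,\ell'''(\bar\xi)+O(\eta^2)
\]
is also analytic there. When $b=\lambda=0$ we have $\ell'(x)=\frac5{2(1-x)}-\frac1{2(1+x)}$. At $x=-\frac23$ this gives
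\[
\ell'=0,\qquad\ell''=\tfrac{27}5,\qquad\ell'''=-\tfrac{648}{25},\qquad\partial_{\xi_1}\ell'=9,\qquad\partial_{\xi_4}\ell'=-\tfrac9{25}.
\]
Now use $V(\xi_1)=V(\xi_4)=\lambda$, the relation $\xi_1+\xi_4+2\bar\xi=2\kappa$, and the factorization at $x=\bar\xi$. At the point $(-\frac23,0,0)$ they give
\[
\partial_\lambda\xi_1=\tfrac92,\qquad\partial_\lambda\xi_4=-\tfrac9{50},\qquad\partial_\lambda\bar\xi=-\tfrac{54}{25},\qquad\partial_\lambda\eta=\tfrac95 .
\]
So at this point $\Theta=0$, $\partial_\kappa\Theta=\frac{27}5$, and
\[
\partial_\lambda\Theta=\frac{81}2+\frac{81}{1250}-\frac{27}5\cdot\frac{54}{25}-\frac3{10}\cdot\frac{648}{25}>21 .
\]

Take $b=\lambda>0$ small and solve $\Theta=0$ for $\kappa$ by the implicit function theorem. Since $V(\kappa)<\lambda$, we have $\eta>0$ and $\rho/\lambda\in\mathcal U_1$. Moreover $\partial_\lambda\Theta\ne0$ at this point. A second use of the implicit function theorem shows that, for all nearby $(\kappa,b)$, the function $\lambda\mapsto\mathcal D(\rho/\lambda)$ has an isolated zero. The multiples of these densities by constants close to $1$ form the required open subset of $\PP_2$. \qed

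\section{The wave equation in a cube}

Let $d\ge2$. Now $X_N$ consists of the polynomials of degree at most $N$ in each variable that vanish on $\partial\Omega$, and $(\cdot,\cdot)_N$ is the tensor product quadrature, in $d$ or $d-1$ variables. Let $A_k$, $D_k$, $I^{(k)}$ and $M_k$ be the operators $A$, $D$, $I_N$ and $M$ of Section 2 acting in the $k$-th variable. Put $A=\sum_kA_k$ and $I_N=I^{(1)}\cdots I^{(d)}$. The adjoint system and its energy are again given by \eqref{dadj}.

On each face let $\partial_Nw=\dn w-\omega\dn^2w$. Let $Bw$ be the collection of the following $d(m+2)$ polynomials in $d-1$ variables:
\[
M_k(A_kw;p_l)\quad(l=1,2),\qquad M_k(Aw;p_l)\quad(1\le l\le m),\qquad1\le k\le d .
\]
Up to sign, the first group consists of the traces $\sqrt\omega\,\dn^2w$ used in \cite{BC}. We write the controlled scheme in variational form, for the interior part $u^N(t)\in X_N$ of the solution:
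\begin{equation}\label{schemed}
(\rho u^N_{tt},w)_N+(Au^N,w)_N=-\int_\Gamma f^N\partial_Nw-(g^N,Bw)_N\qquad\text{for all }w\in X_N .
\end{equation}
The squared norm of a control is $\int_0^T\big(|f^N|_{L^2(\Gamma)}^2+\|g^N\|_N^2\big)dt$.

The valence must now take the transverse frequencies into account. Let $\tilde v(\rho)$ be the supremum of the number of zeros in $[-1,1]$, with multiplicity, of the functions
\begin{equation}\label{family}
y\mapsto c_0+(1-y^2)\big(c_1-c_2\rho_0(y)\big),\qquad c_0,c_1,c_2\ge0,\quad c_0+c_1+c_2=1,
\end{equation}
where $\rho_0$ is the restriction of $\rho$ to any segment that crosses $\overline\Omega$ parallel to an axis.

These functions form a compact subset of $C^\infty$, and by Rolle's theorem the number of zeros is upper semicontinuous. So $\tilde v(\rho)$ is finite as soon as none of them has a zero of infinite order, and this is an open condition on $\rho$. It holds if $\rho$ is analytic on $\overline\Omega$ and is constant on no such segment. A polynomial density acquires this property when we add to it $\varepsilon$ times the sum of the $K$-th powers of the coordinates, with $K$ larger than its degree. Thus $\tilde v(\rho)<\infty$ on an open dense set of densities.

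\begin{theorem}\label{T4}
Let $\tilde v(\rho)\le m$, assume that \eqref{obs} holds for $\Gamma$ in time $T_0$, and let $T>T_0$. Then, for large $N$, all solutions of \eqref{dadj} satisfy
\[
E^N\le C\int_0^T\big(|\partial_N\phi|_{L^2(\Gamma)}^2+\|B\phi\|_N^2\big)dt .
\]
If $(u^0,u^1)\in L^2\times H^{-1}$ is discretized by \eqref{data}, the null controls of \eqref{schemed} of minimal norm satisfy $f^N\to f$ in $L^2((0,T)\times\Gamma)$ and $\int_0^T\|g^N\|_N^2dt\to0$. Here $f$ is the null control of \eqref{wave} of minimal norm.
\end{theorem}

\begin{proof}
\textbf{Step 1: Estimate of the moments.}
Consider the first variable, write $x'$ for the others, and put $A'=A-A_1$. Equip $X_N$ with the Hilbert tensor product of $|\cdot|_{-s}$ in the first variable and $\|\cdot\|_N$ in $x'$, and denote this norm again by $|\cdot|_{-s}$. It can be computed in any orthonormal basis in $x'$, and operators acting in $x'$ keep their norm. In this step, products with functions are taken at the interior nodes.

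First freeze the density: let $\rho_0=\rho(\cdot,y')$ for some $y'$. For $\alpha\ge0$, the proof of Lemma \ref{Lstat} applies to the function
\[
F(y)=\frac{\Lambda+(1-y^2)(\alpha-\tau^2\rho_0(y))}{\Lambda+\alpha+\tau^2},
\]
which belongs to the family \eqref{family}. It gives \eqref{stat} with $A_1+\alpha$ in place of $A$, and $\Lambda+\alpha+\tau^2$ in the denominator. Expand in eigenvectors of $A'$ and put $\mathcal G=(\Lambda+\tau^2+A')^{-1}$. We obtain, uniformly in $y'$ and $\tau$,
\begin{equation}\label{frozen}
|z|_{-s'}\le C\sum_l\|M_1(\rho_0z;p_l)\|_N+C|\mathcal G(A-\tau^2\rho_0)z|_{-s}+CN^{-1}|z|_{-s} .
\end{equation}

Next let $\theta=\theta(x')$ be smooth and $k\ge2$. By \eqref{matrix} and Taylor's formula,
\[
[A_k,\theta]=-2D_k\circ(\partial_k\theta)+S_k .
\]
On each line of nodes in the $k$-th direction, $S_k$ is a matrix with entries bounded by $C\|\theta\|_{C^2}$, so $\|S_k\|\le CN\|\theta\|_{C^2}$. The operator $D_k$ is skew-adjoint and $\|D_kz\|_N^2\le(A_kz,z)_N$. Hence $\|\mathcal GD_k\|=\|D_k\mathcal G\|\le1/N$, and
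\begin{equation}\label{comm}
\|\mathcal G[A',\theta]\|\le CN^{-1}\|\theta\|_{C^2}.
\end{equation}

Let $\varepsilon=N^{-2/(d+5)}$. Choose $O(\varepsilon^{1-d})$ functions $\theta_j(x')$ with $\sum_j\theta_j^2=1$, with supports of diameter $O(\varepsilon)$, and with $\|\theta_j\|_{C^2}\le C\varepsilon^{-2}$. Apply \eqref{frozen} to $\theta_jz$, with $y'$ in the support of $\theta_j$, and use
\[
(A-\tau^2\rho_0)\theta_jz=\theta_j(A-\tau^2\rho)z+[A',\theta_j]z+\tau^2(\rho-\rho_0)\theta_jz .
\]
We have $|(\rho-\rho_0)\theta_jz|_{-s}\le C\varepsilon|\theta_jz|_{-s}$, which also lets us replace $\rho_0$ by $\rho$ in the first term of \eqref{frozen}. We also have $\|\mathcal G\|\le(\Lambda+\tau^2)^{-1}$. Now sum the squares over $j$. By \eqref{comm}, the commutators contribute at most $CN^{-2}\varepsilon^{-3-d}|z|_{-s}^2=C\varepsilon^2|z|_{-s}^2$. Therefore
\[
|z|_{-s'}\le C\sum_l\|M_1(\rho z;p_l)\|_N+\frac C{\Lambda+\tau^2}|Az-\tau^2\rho z|_{-s}+C\varepsilon|z|_{-s} .
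\]
This is \eqref{stat} with $\varepsilon$ in place of $1/N$. Step 1 of Section \ref{sobs}, with $2(d+5)$ iterations, now gives \eqref{allmom} for $w=\phi_{tt}$ and $\mathcal B=\int_0^T\|B\phi\|_N^2dt$. The same holds in each of the $d$ directions.

\medskip\noindent\textbf{Step 2: The error equation.}
The function $\partial_k^2\phi$ vanishes on the faces that are not orthogonal to the $k$-th axis, so $I_N\partial_k^2\phi=I^{(k)}\partial_k^2\phi$. Thus \eqref{error} becomes
\[
\rho\phi_{tt}-\Delta\phi=\sum_kI^{(1)}\cdots I^{(k-1)}(1-I^{(k)})(\rho w)-\sum_k(1-I^{(k)})\partial_k^2\phi .
\]
As before, the second sum is bounded in $L^2$ by $C\|B\phi\|_N$.

In the $k$-th term of the first sum, let $x'$ denote the variables other than the $k$-th. By \eqref{alias}, for every $x'$ the $L^2$ norm of $(1-I^{(k)})(\rho w)$ in the $k$-th variable is at most $C|w(\cdot,x')|_{-s}$. The square of this last norm is a sum of squared moduli of polynomials of degree at most $N$ in each variable. Applying \eqref{norms} in each variable of $x'$, we bound the $L^2(\Omega)$ norm of the $k$-th term by $C|w|_{-s}$, the norm being taken in direction $k$. The observability inequality now follows as in Step 2 of Section \ref{sobs}, with $J_0$ of length greater than $T_0$.

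\medskip\noindent\textbf{Step 3: Convergence.}
Three points of Section \ref{sconv} have to be checked.

First, the $A_k$ are positive and commute, so $\|A_kz\|_N\le\|Az\|_N$. It follows that $|\partial_Nz|_{L^2(\partial\Omega)}\le C\|Az\|_N$ and $\|Bz\|_N\le C\sqrt N\|Az\|_N$. So Lemma \ref{Lquasi} remains true.

Second, \eqref{jackson} holds in spite of the corners. Extend an eigenfunction $\varphi$ by odd reflections and $\rho$ by even reflections. The extended density is Lipschitz, so elliptic regularity gives $\varphi\in C^{2,\gamma}$ for all $\gamma<1$. By the Jackson theorem for simultaneous approximation \cite{BBL}, some polynomial of degree at most $N/2$ is within $O(N^{-\gamma})$ of $\varphi$ in $C^2(\overline\Omega)$. Now subtract, in each variable in turn, the affine interpolant at $\pm1$. This operation is bounded on $C^2$ and fixes $\varphi$, so it produces $q_N$. Again $\|Bq_N\|_N\to0$ by \eqref{low}.

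Third, \eqref{weak} holds with gradients and with an integral over $\partial\Omega$. For $\zeta\in C_c^\infty(0,T)$, it shows that $\int\zeta\,\partial_N\hat\phi^Ndt$ tends to $\int\zeta\,\dn\hat\phi\,dt$ when tested against polynomials. This sequence is bounded in $L^2(\partial\Omega)$, because $A\int\zeta\hat\phi^Ndt=-I_N\big(\rho\int\zeta''\hat\phi^Ndt\big)$ is bounded. Hence it converges weakly, and $f=\dn\hat\phi$ on $\Gamma$.

The rest of Section \ref{sconv} is unchanged.
\end{proof}

\section{Examples}

\textbf{Example 1.} Let $d=1$ and $(\log\rho)''<2$. Since $(\log(1-x^2))''\le-2$, the function $V$ has a single critical point, which is nondegenerate. So $v(\rho)=2$, and the scheme of \cite{BC} converges for all $T>T_\rho$. This covers every affine density and every density $e^{\gamma x}$, however large the contrast.

\medskip\noindent\textbf{Example 2.} A polynomial density of degree $k$ has valence at most $k+2$. By Theorems \ref{T1} and \ref{T3}, the least $m$ that serves all densities in $\PP_{2n}$, $n\ge2$, lies between $n+1$ and $2n+2$. For $\PP_2$ it is $3$ or $4$.

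\medskip\noindent\textbf{Example 3.} Let $d\ge2$, let $\rho$ be the exponential of the sum of the coordinates, and let $\Gamma$ consist of the $d$ faces through $(1,\dots,1)$. The density increases along the rays from $(-1,\dots,-1)$, so the multiplier method gives \eqref{obs} for large $T$. Each function \eqref{family} is either a nonzero polynomial of degree at most two, or has a third derivative equal to $e^y$ times a quadratic. Hence $\tilde v(\rho)\le5$, and Theorem \ref{T4} applies with $m=5$.

\section{Appendix}

\textbf{Proof of Lemma \ref{Ldiv}.}
For complex $z$ with $|z|\le2$, let $y$ be the point of $[-1,1]$ nearest to $z$. For $h\in C^{k+1}$, let $P$ be its Taylor polynomial of order $k$ at $y$, and set
\[
h^\sharp(z)=P(z),\qquad h_z(x)=\frac{h(x)-h^\sharp(z)}{x-z}=\frac{P(x)-P(z)}{x-z}+\frac{h(x)-P(x)}{x-z}.
\]
The function $h^\sharp$ is continuous. Since $|x-z|\ge|x-y|$ on $[-1,1]$, Leibniz's rule gives
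\begin{equation}\label{onediv}
h=h^\sharp(z)+(x-z)h_z,\qquad|h^\sharp(z)|+\|h_z\|_{C^k}\le C_k\|h\|_{C^{k+1}} .
\end{equation}

By compactness it suffices to show that, if $F_n\to F$ in $\mathcal F$, one constant serves all $F_n$ with $n$ large. Let $x_*$ be a zero of $F$, of order $j$, and take $k$ large. Then $F^\sharp(z)=\gamma(z-x_*)^j+O(|z-x_*|^{j+1})$ with $\gamma\ne0$, so $F^\sharp$ has nonzero winding number on small circles around $x_*$. As $F_n^\sharp\to F^\sharp$ uniformly, $F_n^\sharp$ has a zero $z_n\to x_*$. By \eqref{onediv}, the quotient $F_n/(x-z_n)$ is bounded in $C^k$, and therefore it converges in $C^{k-1}$ to $F/(x-x_*)$.

We repeat this argument with the quotients, which may be complex valued. After $m'\le m$ steps,
\[
F_n=\tilde F_n\prod_{i=1}^{m'}(x-z_{n,i}),
\]
where $\tilde F_n$ converges in $C^s$ to a function without zeros. Applying \eqref{onediv} to $\chi$ at $z_{n,1},\dots,z_{n,m'}$ in turn gives $\chi=p+\tilde\psi\prod_i(x-z_{n,i})$, with $\deg p<m'$ and $\|p\|_\infty+\|\tilde\psi\|_{C^s}\le C\|\chi\|_{C^{s+m}}$. Take $\psi=\tilde\psi/\tilde F_n$. \qed

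\bigskip\noindent\textbf{Proof of Proposition \ref{P}.}
Denote the given density and vector by $r^*$ and $a^*$. We let $r$ and $a$ vary in small neighbourhoods of them, and all estimates are uniform there. Put $\nu=N+\frac12$ and
\[
\langle g,h\rangle=\int_{-1}^1\frac{gh}{1-x^2}\,dx,\qquad Kg=-(1-x^2)g'' .
\]
The normalized polynomials $e_k=\pm Q_k/\langle Q_k,Q_k\rangle^{1/2}$, $k\ge1$, form an orthonormal basis for this scalar product, and $Ke_k=k(k+1)e_k$. Let $\Pi$ be the orthogonal projection onto $X_N=\operatorname{span}(e_1,\dots,e_{N-1})$. On smooth functions vanishing at $\pm1$, $K$ is symmetric and commutes with $\Pi$.

We use two classical asymptotic formulas. Let $\vartheta(x)=\arccos(-x)$. With a suitable choice of signs, Darboux's formula \cite[Theorem 8.21.8]{Szego} gives, on compact subsets of $(-1,1)$,
\begin{equation}\label{darboux}
e_k=\sqrt{2/\pi}\,(1-x^2)^{1/4}\sin\big((k+\tfrac12)\vartheta-\tfrac\pi4\big)+O(k^{-1}).
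\end{equation}
Let $Y$ solve $Y''+\nu^2rY=0$ with $Y(-1)=r(-1)^{-1/4}$ and $Y'(-1)=\ii\nu\,r(-1)^{1/4}$. The Liouville--Green approximation \cite[Chapter 6]{Olver} gives, on $[-1,1]$,
\begin{equation}\label{wkb}
Y=r^{-1/4}e^{\ii\nu\Phi}+O(\nu^{-1}),\qquad Y'=O(\nu),\qquad\Phi(x)=\int_{-1}^x\sqrt r .
\end{equation}

Choose smooth functions $\chi_0,\dots,\chi_{n+1}$ on $[-1,1]$ with disjoint supports, such that $\chi_i=1$ near the well $W_i$ of $r^*$. Define
\[
g=\sum_{i=0}^{n+1}\chi_iy_i,\qquad y_i=\operatorname{Im}(\gamma_iY),\qquad q=\Pi g .
\]
Here $\gamma_0=a_0$ and $\gamma_{n+1}=a_{n+1}\overline{Y(1)}/|Y(1)|$, so that $g(\pm1)=0$. The other $\gamma_i$ have modulus $|a_i|$ and are chosen in Step 4.

\medskip\noindent\textbf{Step 1: Negligible coefficients.}
Let $y$ be one of the $y_i$, and let $h=\psi_0y+\psi_1y'/\nu$. Assume that $\psi_0,\psi_1$ are bounded in $C^\infty$ and supported in a fixed compact subset of $(-1,1)$ on which $|k(k+1)-\nu^2U|\ge c(N+k)^2$. Then
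\begin{equation}\label{nonstat}
|\langle h,e_k\rangle|\le C_j(N+k)^{-j}\qquad\text{for every }j .
\end{equation}
Indeed, by the equation of $y$, the operator $K-\nu^2U$ maps a function of this form to $\nu$ times another one. So each use of the identity
\begin{equation}\label{ibp}
\langle h,e_k\rangle=\Big\langle(K-\nu^2U)\frac h{k(k+1)-\nu^2U},e_k\Big\rangle
\end{equation}
gains a factor $\nu/(N+k)^2$. In particular, \eqref{nonstat} holds for $k\le N$ and
\[
h_0=Kg-\nu^2Ug=-(1-x^2)\sum_i(\chi_i''y_i+2\chi_i'y_i'),
\]
because this function is supported where $U\ge1+c$.

\medskip\noindent\textbf{Step 2: Reduction to finitely many equations.}
Suppose that
\begin{align}
&\langle x^lg,e_N\rangle=0\quad(0\le l\le2n+1),\label{conda}\\
&\langle x^lrg,e_{N-1}\rangle=0\quad(l=0,1),\qquad\langle g,e_{N-\delta}\rangle=0\quad(1\le\delta\le m-2).\label{condb}
\end{align}
We claim that then
\begin{equation}\label{claim}
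\|Aq-\nu^2rq\|_N+\sum_{l=1}^m|B_lq|+|\partial_Nq(1)-g'(1)|=O(N^{-\infty}).
\end{equation}

The $e_k$ satisfy a three-term recurrence, and $e_N$ vanishes at the nodes. Therefore, for any $h$,
\[
\Pi(xh)=I_N(x\,\Pi h)+\langle xe_N,e_{N-1}\rangle\langle h,e_N\rangle\,e_{N-1}.
\]
By induction, \eqref{conda} gives $\Pi(Pg)=I_N(Pq)$ for all $P\in\PP_{2n+2}$. Taking $P=U$, we find that $(1-x^2)(Aq-\nu^2rq)=\Pi h_0$ at the interior nodes. There $1-x_j^2\ge cN^{-2}$, because $A_{jj}\le\|A\|$. So Step 1 bounds the first term of \eqref{claim}.

For $l=1,2$ it follows that $B_lq=\nu^2M(\Pi(p_lrg);1)+O(N^{-\infty})$. By \eqref{condb}, the polynomial $\Pi(p_lrg)\in X_N$ has degree less than $N$, so this moment vanishes by \eqref{low}. Also by \eqref{condb}, $\deg q\le N-m+2$, so $B_lq=0$ for $l\ge3$.

Finally, \eqref{green} gives $\partial_Nq(1)=\int q'\Psi_N'$. Write $\Psi_N=p_1+w$ with $w\in X_N$. We have $\int(q-g)'p_1'=0$ and $\int(q-g)'w'=\langle q-g,Kw\rangle=0$. Since $\Psi_N=Q_N/(x-1)$, we obtain
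\[
\partial_Nq(1)=\int g'\Psi_N'=g'(1)-\nu^2\langle(1+x)rg,Q_N\rangle+\Big\langle\frac{h_0}{x-1},Q_N\Big\rangle .
\]
The second term vanishes by \eqref{conda}, and the third is $O(N^{-\infty})$ by \eqref{nonstat}. This proves \eqref{claim}.

\medskip\noindent\textbf{Step 3: Asymptotic form of the equations.}
Put $S=\Phi-\vartheta$ and $\vartheta_j=\vartheta(\xi_j)$. For a fixed integer $\delta\ge0$ and $\psi$ bounded in $C^\infty$, we show that
\begin{equation}\label{phase}
\sqrt{\nu/2}\,\langle\psi g,e_{N-\delta}\rangle=\sum_j\psi(\xi_j)\sin\vartheta_j\,\operatorname{Re}\big(Z_je^{\ii\delta\vartheta_j}\big)+O(N^{-1/2}),
\end{equation}
where, for $\xi_j\in W_i$,
\[
Z_j=\ii\beta_j\gamma_ie^{\ii\nu S(\xi_j)}\quad(j\text{ odd}),\qquad Z_j=\beta_j\gamma_ie^{\ii\nu S(\xi_j)}\quad(j\text{ even}).
\]

If $\psi$ vanishes near all the $\xi_j$, one use of \eqref{ibp} shows that $\langle\psi g,e_{N-\delta}\rangle=O(N^{-1})$. This use is legitimate up to the boundary, because $g(\pm1)=0$.

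If $\psi$ is supported near the $\xi_j$, we insert \eqref{darboux} and \eqref{wkb}, with an error $O(N^{-1})$. The phase $\Phi+\vartheta$ has no critical point and contributes $O(N^{-1})$. Near $\xi_j\in W_i$, what remains is
\[
\frac1{\sqrt{2\pi}}\operatorname{Re}\int\psi\,r^{-1/4}(1-x^2)^{-3/4}\,\gamma_i\,e^{\ii(\nu S+\delta\vartheta+\pi/4)}dx .
\]
Now $S'=(\sqrt U-1)/\sqrt{1-x^2}$, so the critical points are the $\xi_j$. There $r=1/(1-\xi_j^2)$ and $S''=U'(\xi_j)/(2\sin\vartheta_j)$, which is positive exactly for odd $j$. The stationary phase formula gives \eqref{phase}.

\medskip\noindent\textbf{Step 4: Solving the equations.}
Define the actions
\[
\mathcal A_i(r)=-\int_{W_i}S'\,dx=\int_{W_i}\big((1-x^2)^{-1/2}-\sqrt r\big)dx,\qquad0\le i\le n+1 .
\]
The derivative of $\mathcal A_i$ in the direction of a polynomial $P$ is $-\frac12\int_{W_i}Pr^{-1/2}dx$. If all these derivatives vanish, then $P$ has $n+2$ zeros. The differential of $(\mathcal A_0,\dots,\mathcal A_{n+1})$ is thus bijective on $\PP_{n+1}\subset\PP_{2n}$. By the inverse function theorem, the actions can be prescribed freely near their values at $r^*$.

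Given $\alpha\in\mathbb R^{2n+2}$ near $0$, we impose
\[
e^{-\ii\nu\mathcal A_0}=\sigma_1e^{\ii\alpha_1},\qquad e^{\ii\nu(\mathcal A_{n+1}-\pi)}=\ii\sigma_{2n+2}e^{\ii\alpha_{2n+2}},
\]
\[
\ii e^{-\ii\nu\mathcal A_i}=\sigma_{2i}\sigma_{2i+1}e^{\ii(\alpha_{2i+1}-\alpha_{2i})}\qquad(1\le i\le n).
\]
These conditions prescribe each $\nu\mathcal A_i$ modulo $2\pi$. They are therefore satisfied by a density $r=r^*+O(N^{-1})$ that depends continuously on $\alpha$. For $1\le i\le n$ we take $\gamma_i=\ii\sigma_{2i}a_ie^{\ii\alpha_{2i}-\ii\nu S(\xi_{2i})}$. Since $S(-1)=0$ and $S(1)=\Phi(1)-\pi$, these choices give
\[
Z_j=\ii z_je^{\ii\alpha_j}+o(1),\qquad z_j=\sigma_j\beta_ja_i\quad(\xi_j\in W_i).
\]
Here and in the rest of this step, $\beta_j$, $\xi_j$ and $\vartheta_j$ refer to $r^*$.

Multiply the left-hand sides of \eqref{conda} and \eqref{condb} by $-\sqrt{\nu/2}$. They are continuous functions of $(\alpha,a)$. By \eqref{phase}, they converge uniformly near $(0,a^*)$ to
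\[
\sum_jz_j\xi_j^l\sin\vartheta_j\sin\alpha_j,\qquad\sum_jz_j\xi_j^l\,\frac{\sin(\alpha_j+\vartheta_j)}{\sin\vartheta_j},\qquad\sum_jz_j\sin\vartheta_j\sin(\alpha_j+\delta\vartheta_j),
\]
respectively. At $\alpha=0$ the first group vanishes for all $a$. Its differential in $\alpha$ is invertible there, since it is a Vandermonde matrix times an invertible diagonal matrix.

At $\alpha=0$ the other two groups equal $\sum_jz_jP(\xi_j)$, where $P$ is $1$, $x$ or $\sin\vartheta\sin\delta\vartheta$. The last function is a polynomial in $x$ of degree $\delta+1$, so these $P$ form a basis of $\PP_{m-1}$. These $m$ expressions are therefore the components of $\mathcal C(r^*)a$, up to an invertible matrix.

So the limit map vanishes at $(0,a^*)$ and has surjective differential there. Restrict it to an affine subspace through this point on which the differential is bijective. By the stability of the Brouwer degree, equations \eqref{conda} and \eqref{condb} have a solution for all large $N$, and these solutions can be chosen to tend to $(0,a^*)$. Let $r_N$ be the corresponding densities.

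\medskip\noindent\textbf{Step 5: Conclusion.}
Fix a nonzero smooth function $\chi_*\ge0$ supported in $(-1,\xi_1)$, where $U<1$. By \eqref{nonstat} with $k\ge N$, the norm of $(1-\Pi)(\chi_*g)$ tends to zero. With \eqref{wkb}, this gives
\[
\langle q,\chi_*g\rangle=\langle g,\chi_*g\rangle+o(1)\longrightarrow\frac{(a_0^*)^2}2\int\frac{\chi_*\,dx}{(1-x^2)\sqrt{r^*}} .
\]
On the other hand, $|\langle q,\chi_*g\rangle|\le C|a_0^*|\,|q|_{L^2}$. Hence $|q|_{L^2}\ge c|a_0^*|$ for large $N$.

Let $\phi$ solve \eqref{dadj} with density $r_N$ and initial data $(q,\ii\nu q)$. Its energy is at least $c\nu^2(a_0^*)^2$. By \eqref{claim} and Lemma \ref{Lquasi}, for large $N$,
\[
\int_0^T\Big(|\partial_N\phi(t,1)|^2+\sum_l|B_l\phi|^2\Big)dt=T|g'(1)|^2+O(N^{-\infty})\le CT\nu^2(a_{n+1}^*)^2 .
\]
The constants $c$ and $C$ in this step depend only on $\chi_*$ and on bounds for $r^*$, so they are locally uniform on $\mathcal U_n$. This proves the proposition. \qed

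\end{document}
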